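# Memory Limits of Adaptive Quantizers for Tracking a Slow Wiener Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wiener process with increment standard deviation $\sigma$ is tracked from quantized noisy measurements by a time-invariant machine with $m/\sigma$ states per unit length. The noise is symmetric, unimodal and regular, and all results concern the limit $\sigma\to0$ with $m$ fixed. A lower bound on the mean squared error is proved for all such machines, including those with random transitions and a different quantizer in each state. When each measurement passes through one comparator, the bound is tight for every $m$. With a centered comparator, the recursion of Cabral Farias and Brossier has $m=1$, and any $m<1$ multiplies the optimal error by exactly $(m+1/m)/2$. Under Gaussian noise, their recursion with a suitable step is optimal among all one-bit machines if and only if $m\ge\sqrt{4/\pi-1}$. Below this value an offset that alternates with the parity of the state is optimal, and its advantage is unbounded as $m\to0$.

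## I. Introduction

A small sensing device is limited both in what it can transmit and in what it can store. The first limit fixes the resolution of the quantizer, and the second fixes the word length of the estimator. For a moving parameter, the cost of the first limit has been studied in detail. This paper concerns the cost of the second.

In [1], Cabral Farias and Brossier center a quantizer at the last estimate and correct the estimate by a multiple of the quantizer output level. For a Wiener process with small increments of standard deviation $\sigma$, they obtain a mean squared error (MSE) close to $\sigma/\sqrt{I_Q}$, where $I_Q$ is the Fisher information of the quantized measurement. Low complexity is one of their stated contributions. Whether a smaller estimator could do equally well is not examined.

Related Fisher information limits appear in [2], [3] for a constant. Tracking from one-bit data is studied in [4], [5], and the posterior Cramér–Rao bound [6] is the usual converse. These limits do not depend on the memory of the estimator.

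Inference with finitely many states was studied in [7] and is surveyed in [8]. A randomized counter with $S$ states estimates the bias of a coin with MSE of order $1/S$ [9]. Leighton and Rivest [10] proved that this order is optimal by means of the Markov chain tree theorem, and a deterministic machine attaining it is given in [11]. The Gaussian mean is treated in [12] and, recently, in [13]. These results concern a constant parameter. The argument of [10] uses the equilibrium of the machine at a fixed parameter value, which a tracking machine has no time to reach.

Here the trade-off between states and tracking error is obtained with sharp constants. The machines are time-invariant, they have $m/\sigma$ states per unit length, the noise satisfies A1 and A2 below, and $\sigma\to0$. The contributions are as follows.

- *A lower bound for all machines.* It allows random transitions and state-dependent quantizers with any number of levels (Theorem 1).
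- *The exact trade-off for one comparator.* Deterministic up/down counters with periodic offsets match the bound for every $m$ (Theorem 2).
- *The extent to which [1] can be improved.* With a centered comparator, its state density cannot be reduced by any constant factor without increasing the MSE (Theorem 3). Under Gaussian noise, centering is optimal among one-bit machines exactly when $m\ge\sqrt{4/\pi-1}$ (Theorem 4).
- *The value of additional levels.* Under Gaussian noise and as $m\to0$, three levels halve the one-bit MSE and further levels bring no first-order gain (Theorem 5).

Two ideas in the lower bound are borrowed. The table of last exits comes from the probabilistic proof of the tree theorem [14], [15]. Comparing a process with a time-reversed one is standard in nonequilibrium thermodynamics [16].

Section II gives the model. Section III proves the lower bound, and Section IV analyzes and optimizes counters. Section V specializes the results, and Section VI concludes.

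## II. Problem statement

The parameter and its measurements are

$$X_k=X_{k-1}+W_k,\qquad Y_k=X_k+V_k,\qquad X_0=0.$$

The $W_k\sim\mathcal N(0,\sigma^2)$ and the $V_k$ are all independent. Each $V_k$ is distributed as a variable $V$ with density $f$ and distribution function $F$.

*Assumptions (on the noise):*

- **A1.** $f$ is even, positive, continuous and strictly decreasing on $[0,\infty)$.
- **A2.** As $e\to0$, the function $e^{-1}[f(\cdot-e)/f-1]$ converges in $L^2(f)$ to a function $\zeta$.

Thus $\zeta=-f'/f$ is the score, and $I_c=\mathbb E\zeta(V)^2$ is finite. By dominated convergence, these assumptions hold for logistic noise, Student's-t noise, and generalized Gaussian noise with shape parameter at least 1.

A quantizer is a measurable map $Q$ from $\mathbb R$ to a finite set. Cells of measure zero are ignored. Write

$$p_i(e)=\mathbb P(Q(e+V)=i),\qquad \eta_i=\mathbb E[\zeta(V)\mid Q(V)=i]=\frac{p_i'(0)}{p_i(0)}.$$

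Moments of functions of the output $i$ are taken under $p(0)$. In particular $I_Q=\operatorname{Var}\eta\le I_c$. The $\eta_i$ are the optimal output levels of [1].

*Assumptions (on the estimator):* a class $\mathcal Q$ of quantizers and a number $m>0$ are given.

- **A3.** The estimator has a countable set of states and a fixed initial state $S_0$. Each state $s$ carries an estimate $\hat x(s)$ and a quantizer $Q_s\in\mathcal Q$. For a transition kernel $T$ that does not depend on time,
$$i_k=Q_{S_{k-1}}\big(Y_k-\hat x(S_{k-1})\big),\qquad S_k\sim T(\cdot\mid S_{k-1},i_k),\qquad \hat X_k=\hat x(S_k).$$
- **A4.** The density of states is at most $m/\sigma$:
$$\limsup_{A\to\infty}\ \frac1A\sup_a\#\{s:\hat x(s)\in[a,a+A]\}\le\frac m\sigma .$$

States are counted per unit length because $X_k$ is unbounded. Halving $m$ corresponds to removing the least significant bit of a register. Several states may share an estimate, so auxiliary registers are allowed and counted. A clock, or a dither whose value is used in the update, must be part of the state.

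Performance is measured by

$$\mathrm{MSE}=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E(X_k-\hat X_k)^2 .$$

For each $\sigma$, take the infimum of $\mathrm{MSE}/\sigma$ over the machines satisfying A3 and A4. Its lower and upper limits as $\sigma\to0$ are denoted by $\underline v(m)$ and $\overline v(m)$, and by $v(m)$ when they agree. The class $\mathcal Q$ is specified in each statement.

The recursion of [1] is $\hat X_k=\hat X_{k-1}+(\sigma/\sqrt{I_Q})\,\eta_{i_k}$. With one bit, $|\eta_i|=\sqrt{I_Q}=2f(0)$, and it becomes

$$\hat X_k=\hat X_{k-1}+\rho\,\operatorname{sign}(Y_k-\hat X_{k-1})\tag{1}$$

with $\rho=\sigma$. It is therefore a machine with $m=1$.

## III. General lower bound

For $\lambda\ge0$, define

$$G(\lambda)=\sup_{Q\in\mathcal Q}\ \min_{g:\ \max_i|g_i|\le\lambda}\operatorname{Var}(\eta-g).\tag{2}$$

This is the part of the quantized score that levels of size at most $\lambda$ cannot represent.

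**Theorem 1.** *Under A1–A4, for every class $\mathcal Q$, every $m>0$ and every $\lambda\ge0$,*

$$\underline v(m)\ \ge\ \frac1{\lambda m+\sqrt{\lambda^2m^2+G(\lambda)}}.\tag{3}$$

For $\lambda=0$ this is the usual Fisher information limit. The proof describes the trajectory backwards in time. Each quantizer output is described when the machine next returns to the state that produced it. At most one output per state is left over, and this is how the number of states enters. Two lemmas are needed first.

### A. Tilted output laws

**Lemma 1.** *For a quantizer $Q$ and levels $|g_i|\le\lambda$, let*

$$K_i(e)=p_i(0)\exp(eg_i-\Lambda(e)),\qquad \Lambda(e)=\ln\sum_ip_i(0)\exp(eg_i).$$

*Then the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(p(e)\|K(e))\le\frac{e^2}2\big[\operatorname{Var}(\eta-g)+\omega(e)\big],$$

*where $\omega$ depends only on $f$ and $\lambda$, and $\omega(e)\to0$ as $e\to0$.*

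*Proof.* Put $y=f(\cdot-e)/f-1$ and $y_i=p_i(e)/p_i(0)-1=\mathbb E[y(V)\mid Q(V)=i]$. By A2, $y_i-e\eta_i$ has $L^2$ norm $o(e)$, uniformly in $Q$. For $z\ge-1$,

$$(1+z)\ln(1+z)-z\le\frac{z^2}2+\frac{|z|^3}{1+|z|}.$$

Indeed, $z^2/2$ suffices for $z\ge0$, and the power series gives the bound $z^2/2+|z|^3/2$ for $z<0$.

The last term is convex in $z$, so its mean at $y_i$ is at most its mean at $y(V)$. That mean is $o(e^2)$, because $y(V)^2/e^2$ is uniformly integrable as $e\to0$ and $y(V)\to0$ in probability. Hence, uniformly in $Q$ and $g$,

$$\begin{aligned}
\mathrm{KL}(p(e)\|p(0))&\le\tfrac12e^2\operatorname{Var}\eta+o(e^2),\\
e\sum_ip_i(e)g_i&=e\,\mathbb Eg+e^2\operatorname{Cov}(\eta,g)+o(e^2),\\
\Lambda(e)&=e\,\mathbb Eg+\tfrac12e^2\operatorname{Var}g+O(|e|^3).
\end{aligned}$$

The required divergence is the first quantity, minus the second, plus the third. ∎

### B. Reading a path backwards

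Consider a path $u_1,a_1,u_2,a_2,\dots$ in which the vertex $u_j$ and the label $a_j$ determine $u_{j+1}$. Let $\mathcal E_k$ be the table that assigns to each vertex of $\{u_1,\dots,u_{k-1}\}\setminus\{u_k\}$ the label used at its last visit before time $k$. Let $a_k^-$ be the label used at the last visit to $u_k$ before time $k$, with $a_k^-=\varnothing$ if there was none. The table does not record times.

**Lemma 2.** *For $k\ge2$, the triple $(u_k,\mathcal E_k,a_k^-)$ determines $(u_{k-1},a_{k-1},\mathcal E_{k-1})$.*

*Proof.* If $a_k^-=\varnothing$, the only entry that leads to $u_k$ is $(u_{k-1},a_{k-1})$.

Otherwise, add $(u_k,a_k^-)$ to the table and follow the entries starting from $u_k$. An entry created at time $j<k-1$ leads to $u_{j+1}$, whose own entry was created after time $j$. The creation times therefore increase until they reach $k-1$. The walk cannot return to $u_k$ earlier, since it started from the last visit to $u_k$. So the entry that closes the cycle is $(u_{k-1},a_{k-1})$.

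In both cases, deleting this entry leaves $\mathcal E_{k-1}$. ∎

### C. Proof of Theorem 1

Fix a finite $v>\underline v(m)$. It is enough to show that

$$\frac1v\le vG(\lambda)+2\lambda m.\tag{4}$$

Along a sequence $\sigma\to0$ there are machines with $\mathrm{MSE}+\sigma^2<v\sigma$. Their prediction errors $e_k=X_k-\hat x(S_{k-1})$ satisfy, for all large $n$,

$$\sum_{k=1}^{n+1}\mathbb Ee_k^2\le nv\sigma.\tag{5}$$

Fix $\varepsilon\in(0,1/4)$. Limits will be taken in the order $n\to\infty$, $\sigma\to0$, $\varepsilon\to0$. Terms written $o(n)$ may depend on the machine.

*1) Localization.* Lemma 1 applies only to small errors, whereas rare large errors could account for part of the MSE. They are isolated by attaching a coarse position of $X_k$ to each state.

Choose $\ell_0$ such that $\omega(e)\le\varepsilon$ for $|e|\le\ell_0$. Consider the scales $\ell_r=2^{-r}\ell_0$ for $1\le r\le\lceil2/\varepsilon^3\rceil$. Since $\sum_r\ell_r^2\mathbf 1\{|e|>\varepsilon\ell_r\}\le2e^2/\varepsilon^2$, one of these scales, denoted by $\ell$, satisfies

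$$\ell^2\sum_{k=1}^n\mathbb P(|e_k|>\varepsilon\ell)\le\varepsilon nv\sigma.\tag{6}$$

The finite set of possible scales does not depend on $n$ or $\sigma$.

Take the grid $U+\ell\mathbb Z$, with $U$ uniform on $[0,\ell)$ and independent of everything else. Let $c_0$ be the grid point nearest to 0. Put $c_k=c_{k-1}$ if $|X_k-c_{k-1}|\le(\frac12+\varepsilon)\ell$, and otherwise let $c_k$ be the grid point nearest to $X_k$. Write $d_k=(c_{k+1}-c_k)/\ell$.

Between successive changes of $c_k$, the process moves by an amount $\Delta$ with $|\Delta|>\varepsilon\ell$. The resulting jump satisfies $|d|\le1+|\Delta|/\ell\le2\Delta^2/(\varepsilon\ell)^2$. Orthogonality of martingale increments gives

$$\mathbb E\sum_{k=1}^n|d_k|\le\frac{2(n+1)\sigma^2}{(\varepsilon\ell)^2}.\tag{7}$$

Lemma 2 will be applied to

$$u_k=(S_{k-1},c_k),\qquad a_k=(i_k,S_k,d_k).$$

A vertex $u=(s,c)$ is called *near* if $|\hat x(s)-c|\le(\frac12+2\varepsilon)\ell$, and *far* otherwise. For a near vertex, set $z_u=\hat x(s)$ and let $g_u$ attain the minimum in (2) for $Q_s$. For a far vertex, set $z_u=c$ and $g_u=0$. In both cases $|X_k-z_{u_k}|\le2\ell\le\ell_0$.

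Let $P_x(\cdot\mid u)$ be the law of the quantizer output in state $s$ when the parameter equals $x$. Define

$$K_x(i\mid u)=P_{z_u}(i\mid u)\exp\big[(x-z_u)g_u(i)-\Lambda_u(x-z_u)\big],$$

where $\Lambda_u$ normalizes the law.

By Lemma 1, the divergence of $P_{X_k}(\cdot\mid u_k)$ from $K_{X_k}(\cdot\mid u_k)$ is at most $(G(\lambda)+\varepsilon)e_k^2/2$ at a near vertex. At a far vertex, the same lemma applied to a translate of $Q_s$ gives the bound $(I_c+\varepsilon)\ell^2/2$, and necessarily $|e_k|>\varepsilon\ell$. By (5) and (6),

$$\sum_{k=1}^n\mathbb E\,\mathrm{KL}\big(P_{X_k}(\cdot\mid u_k)\|K_{X_k}(\cdot\mid u_k)\big)\le\frac{nv\sigma}2\big[G(\lambda)+\varepsilon(I_c+2)\big].\tag{8}$$

*2) A backward experiment.* Define a law on the integers by $J(0)=1-\sigma^2$ and $J(d)=\sigma^22^{-|d|-1}$ for $d\ne0$. At a vertex $u=(s,c)$, give the labels the law

$$\bar K_x(i,s',d\mid u)=K_x(i\mid u)\,T(s'\mid s,i)\,J(d).$$

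Let $\nu$ be the law on vertices proportional to $(1+\hat x(s)^2)^{-1}(1+c^2)^{-1}$. It exists by A4. Put $\beta=\sigma/v$. Given $U$, perform the following experiment.

- Draw $X_{n+1}\sim\mathcal N(0,(n+1)\sigma^2)$. Draw $N\ge1$ with probability $2^{-N}$, and then $N$ independent vertices with law $\nu$. Call the first one $u_{n+1}$. Give each of the others, say $u$, a label drawn from $\bar K_{z_u}(\cdot\mid u)$. These entries form $\mathcal E_{n+1}$.
- For $k=n+1,\dots,2$, set $a_k^-=\varnothing$ with probability $1/n$, and otherwise draw it from $\bar K_{X_k}(\cdot\mid u_k)$. Recover $(u_{k-1},a_{k-1},\mathcal E_{k-1})$ by Lemma 2, aborting if this is impossible. Draw $X_{k-1}\sim\mathcal N(X_k-\beta e_k,\sigma^2)$. Note that $e_k$ is a function of $X_k$ and $u_k$.

For a true trajectory, let $\mathcal V=\{u_1,\dots,u_{n+1}\}$. For $j\le n$, let $\tau_j$ be the first time after $j$ at which the path returns to $u_j$. Call $j$ *final* if $\tau_j>n+1$. Put $x_j^*=z_{u_j}$ if $j$ is final, and $x_j^*=X_{\tau_j}$ otherwise.

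Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. The true density of $(X_1,\dots,X_{n+1},i_1,S_1,\dots,i_n,S_n)$ is

$$\mathsf P=\prod_{k=1}^{n+1}\varphi_\sigma(W_k)\prod_{j=1}^nP_{X_j}(i_j\mid u_j)\,T(S_j\mid S_{j-1},i_j).$$

The experiment reproduces this trajectory when its list enumerates $\mathcal V$, starting with $u_{n+1}$, and all other draws take their true values. Each label $a_j$ is then drawn exactly once: at the start if $j$ is final, and at step $\tau_j$ otherwise. The output density is therefore at least

$$\mathsf R=\varphi_{\sigma\sqrt{n+1}}(X_{n+1})\Big(1-\frac1n\Big)^n\prod_{u\in\mathcal V}\frac{\nu(u)}{2n}\ \prod_{k=2}^{n+1}\varphi_\sigma(W_k-\beta e_k)\prod_{j=1}^n\bar K_{x_j^*}(a_j\mid u_j).$$

So $\mathsf R$ has total mass at most one for each $U$. By Jensen's inequality,

$$\mathbb E\ln(\mathsf P/\mathsf R)\ge0.\tag{9}$$

The kernel $T$ cancels in this ratio. The remaining factors are now evaluated.

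*3) Gaussian factors and overheads.* Since $\mathbb E[W_ke_k]=\sigma^2$, the Gaussian factors contribute

$$\frac12\ln(n+1)-n\beta+\frac{\beta^2}{2\sigma^2}\sum_{k=2}^{n+1}\mathbb Ee_k^2\le-\frac{n\sigma}{2v}+o(n).\tag{10}$$

For small $\sigma$, $-\ln J(d)\le2\sigma^2+|d|\ln(4/\sigma^2)$. By (7), the factors $J$ contribute at most $C_\varepsilon n\sigma^2\ln(1/\sigma)$, where $C_\varepsilon$ does not depend on $n$, $\sigma$ or the machine.

The product over $\mathcal V$ contributes $o(n)$. To see this, note that by (5) the mean number of times with $|e_k|>n^{1/6}$ is $O(n^{2/3})$. At the other times, $c_k$ is one of $O(1+\max_k|X_k|)$ grid points, and each such point can be paired with $O(n^{1/6})$ states. Thus $\mathbb E|\mathcal V|=O(n^{2/3})$. The variable $Z=\max_{k\le n+1}(|X_k|+|e_k|)$ has mean $O(\sqrt n)$. Up to a constant, the contribution is at most

$$\mathbb E\big[|\mathcal V|\ln(n+Z)\big]\le\mathbb E|\mathcal V|\,\ln n+2\,\mathbb EZ=o(n).$$

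The factor $(1-1/n)^n$ contributes $O(1)$.

*4) Quantizer outputs.* Write $g_j=g_{u_j}(i_j)$. The output factors contribute the left side of (8), plus the mean of

$$\sum_{j=1}^n\ln\frac{K_{X_j}(i_j\mid u_j)}{K_{x_j^*}(i_j\mid u_j)}=\sum_{j=1}^n(X_j-x_j^*)g_j-\sum_{j=1}^n\big[\Lambda_{u_j}(X_j-z_{u_j})-\Lambda_{u_j}(x_j^*-z_{u_j})\big].$$

The second sum telescopes along the visits to each vertex. At most two terms remain per vertex, each bounded by $2\lambda\ell$, so its mean is $o(n)$.

In the first sum, $g_j$ is known at time $j$, and $\min(\tau_j,n+1)$ is a bounded stopping time. Optional stopping gives $\mathbb E[X_jg_j]=\mathbb E[X_{\min(\tau_j,n+1)}g_j]$. Only the final indices survive, and each vertex has at most one of them. Hence

$$\mathbb E\sum_j(X_j-x_j^*)g_j=\mathbb E\sum_{j\text{ final}}(X_{n+1}-z_{u_j})g_j\le\lambda\,\mathbb E\sum_{\substack{(s,c)\in\mathcal V\\ \text{near}}}|X_{n+1}-\hat x(s)|.\tag{11}$$

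Every estimate in the last sum lies in $[X_{n+1}-H_-,X_{n+1}+H_+]$, where

$$H_\pm=2\ell+\max_{k\le n+1}\ \pm(X_k-X_{n+1}).$$

The reversed walk is a sampled Brownian motion, so the reflection principle gives $\mathbb EH_\pm^2\le n\sigma^2+O(\sqrt n)$. For a fixed $s$, the number of grid points $c$ for which $(s,c)$ is near has mean $1+4\varepsilon$ and is independent of the process $X$.

By A4, an interval of length $A$ contains the estimates of at most $DA+C_0$ states, where $D=(1+\varepsilon)m/\sigma$ and $C_0$ depends on the machine. Integrating this count, the distances to $X_{n+1}$ on each side add up to at most $DH_\pm^2/2+C_0H_\pm$. Therefore (11) is at most

$$(1+4\varepsilon)(1+\varepsilon)\,\lambda m\,n\sigma+o(n).\tag{12}$$

*5) Conclusion.* Insert (8), (10), (12) and the overheads in (9). Divide by $n\sigma/2$ and let $n\to\infty$:

$$\frac1v\le v\big[G(\lambda)+\varepsilon(I_c+2)\big]+2(1+4\varepsilon)(1+\varepsilon)\lambda m+2C_\varepsilon\sigma\ln\frac1\sigma .$$

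Letting $\sigma\to0$ and then $\varepsilon\to0$ proves (4). ∎

## IV. Counter performance and design

This section first evaluates the MSE of a counter with periodic thresholds. The thresholds are then chosen so as to meet Theorem 1.

### A. Periodic counters

The states are the integers, with $S_0=0$, $\hat x(j)=\rho j$ and $\rho=\sigma/m$. Thresholds $t_j^-\le t_j^+$ are given. They have period $L$ in $j$ and do not depend on $\sigma$. From state $j$, the counter moves up by one if $Y_k-\rho j\ge t_j^+$, down by one if $Y_k-\rho j<t_j^-$, and otherwise stays in place.

At error $e$, the two moves have probabilities $p_j(e)=F(e-t_j^+)$ and $q_j(e)=F(t_j^--e)$. Their values at $e=0$ are written $p_j$ and $q_j$. The counter is called *balanced* if there are positive $L$-periodic weights with

$$w_j/w_{j-1}=p_j/q_j.\tag{13}$$

With $\operatorname{av}$ denoting the average over one period, put

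$$B=\frac12\operatorname{av}\Big(\frac{w_j}{p_j}\Big)\operatorname{av}\Big(\frac1{w_j}\Big),\qquad \bar r=\frac12\operatorname{av}\Big(\frac{f(t_j^+)}{p_j}+\frac{f(t_j^-)}{q_j}\Big).$$

**Lemma 3.** *Under A1, a balanced counter satisfies*

$$\limsup_{\sigma\to0}\frac{\mathrm{MSE}}\sigma\le\frac{1+m^2B}{2m\bar r}.$$

*Proof.* The natural scale of the birth and death chain is used. Let $\delta_j=w_j^{-1}/\operatorname{av}(w^{-1})$, and define $\psi$ by $\psi(0)=0$ and $\psi(j+1)-\psi(j)=\delta_j$. Then $\psi(j)-j$ is periodic, so

$$x_k:=X_k-\rho\psi(S_{k-1})=e_k+O(\sigma).$$

Given $S_{k-1}=j$ and $e_k=e$, the increment $x_{k+1}-x_k$ has mean $-\rho h_j(e)$ and second moment $\sigma^2+\rho^2R_j(e)$, where

$$h_j(e)=\delta_jp_j(e)-\delta_{j-1}q_j(e),\qquad R_j(e)=\delta_j^2p_j(e)+\delta_{j-1}^2q_j(e).$$

Its absolute third and fourth moments are $O(\sigma^3)$ and $O(\sigma^4)$. The functions $h_j$ and $R_j$ are bounded and Lipschitz. Moreover $h_j$ is increasing, $h_j'(0)>0$, and $h_j(0)=0$ by (13). So $xh_j(x)\ge c|x|\min(|x|,1)$ for some $c>0$.

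*Moments.* Let $\Gamma(x)=|x|^3\min(|x|,1)$. Then $x^2+|x|^3\le2\sqrt\Gamma+2\Gamma$. For small $\sigma$, the conditional mean of $x_{k+1}^4-x_k^4$ is at most

$$-c_1\sigma\Gamma(x_k)+C_1\sigma^2(x_k^2+|x_k|^3+\sigma^2)\le-\tfrac12c_1\sigma\Gamma(x_k)+C_2\sigma^3 .$$

Let $\langle\cdot\rangle$ denote the expectation averaged over $k\le n$, with terms that vanish as $n\to\infty$ omitted. Summing over $k$ gives $\mathbb Ex_n^4=O(n)$ and $\langle\Gamma\rangle=O(\sigma^2)$. By Jensen's inequality,

$$\mathbb Ex_n^2=o(n),\qquad\langle x^2\rangle=O(\sigma),\qquad\langle x^2\min(|x|,1)\rangle=O(\sigma^{3/2}).\tag{14}$$

*Averaging over the period.* At zero error, the state modulo $L$ is an irreducible chain with kernel $\Pi$ and stationary law $\mu_j\propto w_j/p_j=w_{j-1}/q_j$. Substitution gives

$$\sum_j\mu_jR_j(0)=\frac1B,\qquad\sum_j\mu_jh_j'(0)=\frac{\bar r}B.\tag{15}$$

A periodic function $y$ with $\mu$-mean zero can be written as $y=\chi-\Pi\chi$. At error $e$, the kernel differs from $\Pi$ by $O(\min(|e|,1))$. Summing the mean increments of $\chi(S_{k-1})$ and of $\chi(S_{k-1})x_k^2$, and using (14), gives

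$$\langle y(S_{k-1})\rangle=O(\sqrt\sigma),\qquad\langle y(S_{k-1})x_k^2\rangle=O(\sigma^{3/2}).\tag{16}$$

*Second moment.* For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $xh_j(x)\ge(h_j'(0)-\varepsilon)x^2-C_\varepsilon\Gamma(x)$. Summing the mean increments of $x_k^2$ and applying (14)–(16) gives

$$2\rho\Big(\frac{\bar r}B-\varepsilon\Big)\langle x^2\rangle\le\sigma^2+\frac{\rho^2}B+o(\sigma^2).$$

Finally, $X_k-\hat X_k=x_k+O(\sigma)$. Substituting $\rho=\sigma/m$ and letting $\varepsilon\to0$ completes the proof. ∎

### B. Optimal comparator offsets

A comparator with offset $t$ is the quantizer $y\mapsto\operatorname{sign}(y-t)$. Associate with it the numbers

$$b(t)=\frac1{2\sqrt{F(t)F(-t)}},\qquad r(t)=\frac{f(t)}{2F(t)F(-t)}.$$

Its two levels $\eta_i$ differ by $2r(t)$, and its Fisher information is $r(t)^2/b(t)^2$. Let $\mathcal K$ be the convex hull of the origin and the points $(b(t),r(t))$, $t\ge0$.

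**Theorem 2.** *Assume A1–A4 and let $\mathcal Q$ be the class of all comparators. For every $m>0$,*

$$v(m)=\inf_{(b,r)\in\mathcal K,\ r>0}\frac{1+m^2b^2}{2mr}.\tag{17}$$

*Deterministic periodic counters approach this value. If $f$ is log-concave, (17) also holds for the class of all two-level quantizers.*

*Proof.* Denote the right side by $v_0$. It is positive, because $r\le b\sqrt{I_c}$ on $\mathcal K$.

*Lower bound.* For a comparator, the minimum in (2) equals $(r(t)-\lambda)_+^2/b(t)^2$. The set $\mathcal K$ is disjoint from the open convex set

$$\Big\{(b,r):\ r>\frac{1+m^2b_+^2}{2mv_0}\Big\},$$

so a line $r=\lambda+\gamma b$ separates them. Here $\lambda\ge0$ because the origin belongs to $\mathcal K$, and $\gamma\ge0$ as is seen by letting $b\to-\infty$.

Since $\mathcal K$ lies below the line, $G(\lambda)\le\gamma^2$. Since the line lies below the parabola at $b=\gamma v_0/m$, one has $\gamma^2v_0^2+2\lambda mv_0\le1$. The right side of (3) is therefore at least $v_0$.

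If $f$ is log-concave, $\zeta$ is odd and nondecreasing. Among sets $A$ of a given probability, $|\mathbb E[\zeta(V);V\in A]|$ is then largest for a half-line. Allowing all two-level quantizers thus leaves $G$ unchanged.

*Upper bound.* Multiplying $(b,r)$ by a factor in $(0,1]$ has the same effect in (17) as multiplying $m$ by that factor, and A4 allows a smaller density. It is therefore enough to consider a finite convex combination $(b,r)=\sum_i\alpha_i(b(t_i),r(t_i))$.

For a large integer $M$, build one period out of consecutive blocks. Block $i$ consists of $\lfloor\alpha_iM\rfloor$ pairs of states with offsets $t_i,-t_i$. The first state of a pair has weight $\sqrt{F(-t_i)/F(t_i)}$, and the second has the reciprocal weight.

Before each block, insert one state with the weight of the second states of that block. Choose its offset so that (13) holds there, which is possible because $F(-t)/F(t)$ takes every positive value. The resulting counter is balanced.

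For comparators, $w_j/p_j=w_j+w_{j-1}$, and so $B=\operatorname{av}(w)\operatorname{av}(w^{-1})$. Over block $i$, both $w$ and $w^{-1}$ have average $b(t_i)$. Hence $B\to b^2$ and $\bar r\to r$ as $M\to\infty$. Lemma 3 gives $\overline v(m)\le v_0$. ∎

## V. Results and numerical values

### A. Fixed symmetric quantizer

Consider a symmetric threshold quantizer centered at the estimate, as in [1], followed by an arbitrary update rule. Let $\tau\ge0$ be its largest finite threshold. The two outer cells have total probability $P=2F(-\tau)$ and levels $\pm\eta_o$, where $\eta_o=f(\tau)/F(-\tau)$. Let $\eta'$ be the largest absolute level of the other cells, with $\eta'=0$ if there are none.

**Theorem 3.** *Assume A1–A4, let $\mathcal Q$ contain only this quantizer, and suppose that $\eta_o>\eta'$. Then*

$$v(m)=\frac1{2\eta_o}\Big(\frac1m+\frac mP\Big)\qquad\text{whenever}\qquad m^2\le P\,\frac{\eta_o-\eta'}{\eta_o+\eta'}.\tag{18}$$

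*For the centered comparator, the whole trade-off is*

$$v(m)=\frac1{2f(0)}\times\begin{cases}\frac12(m+1/m),&m\le1,\\[2pt]1,&m\ge1,\end{cases}\tag{19}$$

*and it is attained by (1) with $\rho=\sigma/\min(m,1)$.*

*Proof.* Take $\lambda=\eta_o(P-m^2)/(P+m^2)$. The condition on $m$ says that $\lambda\ge\eta'$. Clipping the levels at $\pm\lambda$ then gives $G(\lambda)\le P(\eta_o-\lambda)^2$, whence $\lambda^2m^2+G(\lambda)\le\eta_o^2m^2$. Theorem 1 gives $\underline v(m)\ge1/[m(\lambda+\eta_o)]$, which is the value in (18).

Conversely, the counter with $L=1$ and $t^\pm=\pm\tau$ has $B=1/P$ and $\bar r=\eta_o$, so it attains this value.

For the centered comparator, $P=1$, $\eta_o=2f(0)$ and $\eta'=0$, so (18) covers $m\le1$. For $m>1$, use $\lambda=0$ and the counter with step $\sigma$. ∎

The one-bit recursion of [1] thus sits exactly at the end of the trade-off. More states bring no first-order gain, and any constant-factor reduction has a cost. Removing one bit from the register costs $10\log_{10}(5/4)\approx0.97$ dB. This is almost the entire $0.98$ dB lost to one-bit quantization under Gaussian noise.

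With more levels, the condition $\eta_o>\eta'$ holds whenever $f$ is strictly log-concave. In the range of (18), an optimal machine ignores all the inner cells, unlike the score-based design of [1].

### B. One bit with free offsets

If $r(t)\le r(0)$ for all $t$, then $\mathcal K$ lies below the graph of $r(0)\min(b,1)$, and (17) reduces to (19). Centering is then optimal among comparators for every $m$. This covers logistic noise, for which $r$ is constant. It also covers Cauchy noise, for which $r=\sin^2(\pi F)/[2\pi F(1-F)]\le2/\pi=r(0)$.

Gaussian noise behaves differently. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $m_c=\sqrt{4/\pi-1}\approx0.523$.

**Theorem 4.** *For standard Gaussian noise and the class of all two-level quantizers, under A3 and A4,*

$$v(m)=\begin{cases}\sqrt{\pi/2},&m\ge1,\\[3pt]\sqrt{\pi/2}\ \dfrac{m+1/m}2,&m_c\le m\le1,\\[8pt]\displaystyle\min_{t>0}\frac{4\Phi(t)\Phi(-t)+m^2}{4m\,\varphi(t)},&m<m_c.\end{cases}\tag{20}$$

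*For $m<m_c$ this is strictly smaller than (19). It is attained, with the minimizing $t$, by*

$$S_k=S_{k-1}+\operatorname{sign}\big(Y_k-\hat X_{k-1}-(-1)^{S_{k-1}}t\big),\qquad\hat X_k=\frac\sigma mS_k.\tag{21}$$

*Proof.* It is first shown that the curve $(b(t),r(t))$, $t\ge0$, is the graph of a concave function on $[1,\infty)$. Put

$$u=2\Phi(t)-1,\qquad a=\sqrt{1-u^2},\qquad E(u)=2\varphi(t).$$

Then $b=1/a$, $r=E/a^2$ and $E''=-1/E$, with derivatives taken in $u$.

Fix $\gamma\in(0,r(0)]$. Since $r/b\to0$ as $t\to\infty$, the function $r-\gamma b$ attains a maximum $\lambda\ge r(0)-\gamma\ge0$. The function $H=\lambda a^2+\gamma a$ satisfies $H\ge E$ on $(-1,1)$, with equality at the maximizers. At such a point $H''\ge E''$, that is, $-HH''\le1$. Now

$$-HH''=2\lambda^2a^2+2\lambda\gamma a+\frac{\lambda\gamma}a+\frac{\gamma^2}{a^2}$$

is strictly convex in $a$. If there were two maximizers $0\le u_1<u_2$, then $H''>-1/H\ge-1/E=E''$ between them. The function $H-E$ would be strictly convex there and would vanish at both ends, contradicting $H\ge E$.

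The maximizer $t(\gamma)\ge0$ is therefore unique, and hence continuous in $\gamma$. It equals 0 at $\gamma=r(0)$, by the classical fact that $\varphi(t)^2/[\Phi(t)\Phi(-t)]$ is largest at $t=0$ (see [3, Sec. II]). It tends to infinity as $\gamma\to0$, because $r$ is unbounded. So every point of the curve has a supporting line above the curve, which proves concavity.

Near $t=0$,

$$b(t)=1+\frac{t^2}\pi+O(t^4),\qquad\frac{r(t)}{r(0)}=1+\Big(\frac2\pi-\frac12\Big)t^2+O(t^4).$$

The initial slope of the curve is thus $(2-\pi/2)r(0)$, which is less than $r(0)$. The upper boundary $\hat r(b)$ of $\mathcal K$ therefore consists of the segment $r(0)b$, $0\le b\le1$, followed by the curve.

For $m\ge1$, the quotient in (17) is at least $b/r\ge1/r(0)=\sqrt{\pi/2}$, with equality on the segment at $b=1/m$. For $m\le1$, it decreases along the segment and tends to infinity along the curve. Its minimum is then attained on the curve, where it equals the quotient in (20).

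The point $b=1$ is a minimizer exactly when the convex function

$$\frac{1+m^2b^2}{1+m^2}-\frac{\hat r(b)}{r(0)},$$

which vanishes at $b=1$, has its minimum there. This means $2-\pi/2\le2m^2/(1+m^2)\le1$, or equivalently $m_c\le m\le1$.

Finally, (21) is a balanced counter of period two, with $B=b(t)^2$ and $\bar r=r(t)$. ∎

The table evaluates (19) and (20) for standard Gaussian noise.

| $m$ | Centered comparator | Best one-bit machine | Best offset $t$ |
|---|---|---|---|
| 1 | 1.25 | 1.25 | 0 |
| 0.25 | 2.66 | 2.40 | 1.4 |
| 0.1 | 6.33 | 4.56 | 2.1 |
| 0.01 | 62.7 | 29.4 | 3.4 |

### C. Any number of levels

**Theorem 5.** *Assume A3 and A4.*

*(a) For Laplace noise $f(y)=\frac12\exp(-|y|)$, formula (19) holds for the class of all quantizers.*

*(b) For standard Gaussian noise and $m\to0$, the class of two-level quantizers has*

$$v(m)\sim\frac1{2m\sqrt{\ln(1/m)}}.$$

*The class of three-level quantizers and the class of all quantizers both have*

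$$\underline v(m)\sim\overline v(m)\sim\frac1{4m\sqrt{\ln(1/m)}}.$$

*Proof.* For any quantizer, clip $\zeta(V)$ to $[-\lambda,\lambda]$ and let $g_i$ be its conditional mean given $Q(V)=i$. Jensen's inequality gives

$$G(\lambda)\le\mathbb E\big(|\zeta(V)|-\lambda\big)_+^2.\tag{22}$$

(a) The right side of (22) equals $(1-\lambda)_+^2$. This is the bound used for the centered comparator in the proof of Theorem 3.

(b) Let $t_m=2\sqrt{\ln(1/m)}$, so that $\exp(-t_m^2/2)=m^2$. For two levels and small $m$, (20) gives

$$mv(m)=\min_t\Big[\frac{\Phi(t)\Phi(-t)}{\varphi(t)}+\frac{m^2}{4\varphi(t)}\Big].$$

The first term is positive, continuous and asymptotic to $1/t$, so it is at least $(1-o(1))/t_m$ on $[0,t_m]$. For $t\ge t_m$, the second term is at least $\sqrt{2\pi}/4$. At $t=(1-\varepsilon)t_m$, the second term is of the order of a positive power of $m$. Hence $mv(m)\sim1/t_m$.

For arbitrary quantizers, (22) gives $G(t_m)\le\exp(-t_m^2/2)=m^2$. By Theorem 1,

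$$m\,\underline v(m)\ge\frac1{t_m+\sqrt{t_m^2+1}}.$$

Conversely, take the three-level counter with $L=1$ and $t^\pm=\pm(1-\varepsilon)t_m$. It has $m^2B\to0$ and $\bar r\sim(1-\varepsilon)t_m$. Lemma 3, with $\varepsilon\to0$, gives the matching upper bound. ∎

Since (19) is of order $1/m$, the alternating offset improves on the centered comparator by a factor asymptotic to $\sqrt{(\pi/2)\ln(1/m)}$ as $m\to0$.

## VI. Conclusions

A lower bound was proved for tracking a slow Wiener process with a time-invariant machine of limited state density, under regular symmetric unimodal noise. With one comparator per measurement, deterministic counters meet the bound at every density $m/\sigma$. Random transitions and auxiliary registers therefore bring no first-order gain in that case.

With a centered comparator, the recursion of [1] uses the smallest state density compatible with its error. Under Gaussian noise it remains the best one-bit machine, after enlarging the step, down to about 52% of that density. Below this point the best machine displaces its threshold to either side of the estimate according to the last bit of its register.

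The results are first-order limits as $\sigma\to0$, and they do not cover machines with a free clock or a parameter with drift. For more than two levels, the bound was shown to be tight only in the cases of Theorems 3 and 5. The exact multi-level trade-off at intermediate densities remains open.
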